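# UNIVERSAL CUBE-ROOT ROUNDING FOR MULTILAYER CORRELATION CLUSTERING WITH BOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A universal rounding turns a fractional clustering into one partition that is good for a whole class of weights, without seeing any of them. For probability weights, factor 2.030 is known. We ask what survives when the total weight of a pair may lie anywhere in $[1,W]$, and show that the optimal factor is $\Theta(W^{1/3})$. Earlier work implies $O(\sqrt W\log W)$. Our deterministic algorithm reads only the fractional distances, and its single output serves every $W$. The same partition attains the optimal factor $\Theta(W^{p/(2p+1)})$ for every $\ell_p$ norm of the vertex costs. The lower bounds hold even for averages of partitions, so no stronger convex relaxation changes the exponents. Consequently, multilayer correlation clustering has an $O(W^{1/3})$-approximation for any number of layers. When the layers form a polytope, this ratio is optimal up to a constant factor unless P = NP.

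## 1 INTRODUCTION

Judgments of pairwise similarity differ in strength as well as in direction. Correlation clustering records both by giving each pair a cost $w^+$ for being separated and a cost $w^-$ for being joined (Bansal et al., 2004). In the multilayer problem, several such weightings compete for one partition (Miyauchi et al., 2026).

For probability weights, where $w^++w^-=1$, Anonymous (2026) proves that the rounding step need not know the layers. Every feasible solution of the cluster LP has one partition that costs at most 2.030 times its fractional cost under all probability weights. This protects against uncertainty in the direction of each judgment, but it requires all pairs to matter equally.

We ask how much universal rounding must lose when the importance of a pair is also unknown. Say that a layer has *spread* $W$ if $1\le w^++w^-\le W$ on every pair. Normalizing each pair gives factor $2.030W$. For a single known layer, the metric LP loses only $O(\log W)$ (Jafarov et al., 2020).

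**The obstacle: weights chosen after the cut.** Place $k+1$ equally spaced points on a unit segment, and give the two ends a strong preference to be apart. Separating them cuts some consecutive pair. An adversary gives that pair weight $W$ and the remaining pairs weight one. The partition then pays $W$, while the fractional cost is about $W/k+k^2$. At $k\approx W^{1/3}$, the ratio has order $W^{1/3}$.

**Our results.** Up to a constant factor, no metric is worse than this segment. From any pseudometric $\boldsymbol x$ with values in $[0,1]$, we compute a partition $C(\boldsymbol x)$ whose disagreement cost satisfies

$$D_w(C(\boldsymbol x))\le 60\,W^{1/3}D_w(\boldsymbol x)\qquad\text{for every }W\ge1\text{ and every }w\text{ of spread }W.$$

For the $\ell_p$ norm of the costs at individual vertices, the same partition has factor $60W^{p/(2p+1)}$ (Theorem 1). Every one of these exponents is optimal (Proposition 3).

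The cube root is also a computational threshold. Minimizing the worst cost over a polytope of layers admits a $60W^{1/3}$-approximation, and factor $\lfloor W^{1/3}\rfloor/6$ is NP-hard (Theorem 2).

**Technical approach.** We first reduce all weighted objectives to counting the short pairs that a partition cuts. We then remove one cluster at a time. Before growing a cluster, we contract every ball that holds too many points for its radius. A covering argument shows that these contractions, taken over all radii, cannot collapse a long distance. Each boundary vertex therefore has few close neighbors. A second use of the covering argument selects a threshold with few boundary vertices. At scale $h$, each bound saves a factor of order $h$, so the total loss is $O(1/h+Wh^2)$. No step is computer-assisted.

### 1.1 Related work

**Single-layer and multilayer approximation.** Jafarov et al. (2020; 2021) study bounded weights under the name *asymmetric classification errors*. For one known layer and the $\ell_p$ norm of vertex costs, the later paper gives ratio $O(W^{1/2-1/(2p)}\log W)$ and a relaxation gap $\Omega(W^{1/2-1/(2p)})$. At $p=\infty$, Theorem 1 removes the logarithm and matches that gap. For finite $p$, Proposition 3 shows that hiding the weights strictly increases the exponent. For $L$ layers with unrestricted weights, Miyauchi et al. (2026) obtain $O(L\log n)$.

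**Simultaneous guarantees.** Anonymous (2026) formulates universal rounding and treats $W=1$. The closest result for large $W$ is Theorem 3.1 of Jafarov et al. (2021). Their partition depends only on the metric and $W$, and its per-vertex bound holds for every random outcome. It therefore already gives a universal factor $O(\sqrt W\log W)$. Our improvement concerns the growth in $W$. We do not improve 2.030 at $W=1$, and Appendix B shows that no rounding of arbitrary metrics can.

Table 1: Factors for one partition serving all layers of spread $W$. The first two rows are consequences of the cited results.

| Cost | Factor | Source |
|---|---|---|
| Total | $2.030W$ | Anonymous (2026) |
| Each vertex, hence every norm | $O(\sqrt W\log W)$ | Jafarov et al. (2021) |
| Total | $\Theta(W^{1/3})$ | Theorem 1, Proposition 3 |
| $\ell_p$ norm over vertices | $\Theta(W^{p/(2p+1)})$ | Theorem 1, Proposition 3 |
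| Each vertex | $\Theta(\sqrt W)$ | Theorem 1, Proposition 3 |

**Rounding and hardness ingredients.** Choosing a center with a most populated ball, and charging to that ball, follows Charikar et al. (2017), Kalhan et al. (2019), and especially Jafarov et al. (2021). So does the separate treatment of short and long pairs. The covering argument is the classical one behind Cartan's lemma (Cartan, 1928) and the maximal inequality of Hardy & Littlewood (1930). Our contribution is to combine contraction and threshold selection so that both bounds hold at all scales. The hardness proof starts from Guruswami & Lee (2018). Its use of monochromatic sets to create an expensive scenario resembles the vector-scheduling reduction of Chekuri & Khanna (2004).

## 2 PRELIMINARIES AND MAIN RESULTS

### 2.1 Model and notation

**Weighted costs.** Let $|V|=n$ and $\mathcal E=\binom V2$. A *layer* $w$ assigns numbers $w_e^+,w_e^-\ge0$ to each pair. It has *spread* $W$ if $1\le w_e^++w_e^-\le W$ for all $e$. For $\boldsymbol x\in[0,1]^{\mathcal E}$, define

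$$d_{w,u}(\boldsymbol x)=\sum_{v\ne u}\bigl(w^+_{uv}x_{uv}+w^-_{uv}(1-x_{uv})\bigr),\qquad D_w(\boldsymbol x)=\frac12\sum_u d_{w,u}(\boldsymbol x).$$

Write $\boldsymbol d_w=(d_{w,u})_{u\in V}$. A partition is evaluated at the vector equal to one on cut pairs and zero on joined pairs. Set

$$\theta(p)=\frac1{2+1/p},\qquad\text{with }1/\infty=0.$$

**Relaxations.** The metric LP ranges over all pseudometrics $\boldsymbol x\in[0,1]^{\mathcal E}$. The cluster LP of Cao et al. (2025) ranges over *covers*: weights $z_S\ge0$ on vertex sets with $\sum_{S\ni u}z_S=1$ for every $u$. A cover induces the pseudometric $x_{uv}=1-\sum_{S\supseteq\{u,v\}}z_S$. Every average of partitions is a cover.

**Layer polytopes.** A *layer polytope* is a family $\{w(\lambda):\lambda\in P\}$. Here $P=\{\lambda:H\lambda\le\beta\}$ is an explicitly given nonempty rational polytope, and $w(\cdot)$ is a rational affine map. The worst-layer cost of $C$ is $\max_{\lambda\in P}D_{w(\lambda)}(C)$. A finite list of layers corresponds to a simplex.

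### 2.2 Main results

**Theorem 1 (Universal rounding for every spread).** *Given a rational pseudometric $\boldsymbol x\in[0,1]^{\mathcal E}$, a deterministic polynomial time algorithm returns a partition $C$ with the following property. For every $W\ge1$, every layer $w$ of spread $W$, and every $p\in[1,\infty]$,*

$$\|\boldsymbol d_w(C)\|_p\le60\,W^{\theta(p)}\|\boldsymbol d_w(\boldsymbol x)\|_p.\tag{1}$$

*Moreover, $d_{w,u}(C)\le60\sqrt W\,d_{w,u}(\boldsymbol x)$ at every vertex $u$.*

The proof uses only $w_e^++w_e^-\ge1$ and $w_e^+\le W$. It therefore also covers the unbounded negative weights allowed by Jafarov et al. (2021).

**Theorem 2 (Approximation threshold).** *Minimizing the worst-layer cost over a polytope of layers of spread $W$ admits a deterministic polynomial time $60W^{1/3}$-approximation. For every fixed $W\ge216$, approximating it within $\lfloor W^{1/3}\rfloor/6$ is NP-hard.*

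The proof of Theorem 1 occupies Sections 3 and 4, and that of Theorem 2 is in Section 5.

**Proposition 3 (Gap of the worst-layer relaxation).** *Let $p\in[1,\infty]$, and let $k$ be an integer with $2\le k\le W^{\theta(p)}$. On $k+1$ vertices, there are an average of partitions $\boldsymbol x$ and layers $w_1,\dots,w_k$ of spread $W$ such that*

$$\min_C\max_j\|\boldsymbol d_{w_j}(C)\|_p\ge\frac k2\max_j\|\boldsymbol d_{w_j}(\boldsymbol x)\|_p>0.\tag{2}$$

*Thus the exponent in (1) is optimal. For total cost with at most $n$ vertices and $L$ layers of spread $W$, the worst-layer cluster LP has integrality gap $\Theta(\min\{n,L,W^{1/3}\})$.*

*Proof.* Take $V=\{0,\dots,k\}$ and $x_{uv}=|u-v|/k$. This is the average of the $k$ partitions into a nonempty prefix and suffix. Call $\{j-1,j\}$ *link* $j$. In layer $w_j$, set $(w^+,w^-)$ to $(W,0)$ on link $j$, to $(0,W)$ on $\{0,k\}$, and to $(1,0)$ elsewhere.

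Every partition joins $\{0,k\}$ or cuts a link. In some layer two vertices therefore pay at least $W$ each, giving norm at least $2^{1/p}W$. Fractionally, $\{0,k\}$ costs zero, link $j$ costs $W/k$, and the other pairs cost at most $k$ in total at each vertex. Since $k^{2+1/p}\le W$,

$$\|\boldsymbol d_{w_j}(\boldsymbol x)\|_p\le2^{1/p}\frac Wk+(k+1)^{1/p}k\le2^{1/p}\,\frac{2W}k.$$

This proves (2).

For the lower bound on the gap, take $k=\min\{n-1,L,\lfloor W^{1/3}\rfloor\}$; the case $k<2$ is trivial. For the upper bound, Theorem 1 gives $60W^{1/3}$. Taking connected components of the pairs with $x_e<1/n$ gives factor $n$, because cut pairs have $x_e\ge1/n$ and joined pairs have $1-x_e\ge1/n$. Finally, Cao et al. (2025, Lemma 6) round any cover so that each pair is cut with probability $2x_e/(1+x_e)$. This at most doubles each layer's cost in expectation, and summing over layers gives factor $2L$. □

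## 3 ONE COUNT FOR EVERY WEIGHTED LAYER

Two quantities that do not involve the weights control all the objectives. For a partition $C$ and a scale $h>0$, put

$$s(u)=\sum_{v\ne u}\min\{x_{uv},1-x_{uv}\},\qquad b_h(u)=\bigl|\{v:x_{uv}\le h\text{ and }C\text{ cuts }uv\}\bigr|.$$

**Lemma 4 (Removing the weights).** *Suppose that every part of $C$ has diameter at most $17/18$, and that $0<h\le1/18$. For every layer of spread $W$,*

$$s(u)\le d_{w,u}(\boldsymbol x),\qquad d_{w,u}(C)\le\frac{d_{w,u}(\boldsymbol x)}h+Wb_h(u).\tag{3}$$

*Proof.* The first inequality follows from $w_e^++w_e^-\ge1$. A joined pair costs $w_e^-\le18w_e^-(1-x_e)\le w_e^-(1-x_e)/h$. A cut pair with $x_e>h$ costs $w_e^+\le w_e^+x_e/h$. Each remaining cut pair costs at most $W$. □

**Lemma 5 (One partition for all scales).** *A deterministic polynomial time algorithm finds a partition into parts of diameter at most $17/18$ such that, for all $0<h\le1/48$, $u\in V$, and $p\in[1,\infty]$,*

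$$b_h(u)\le576h\,s(u),\qquad\|b_h\|_p\le576h\,(48h)^{1/p}\|s\|_p.\tag{4}$$

At $p=1$, the lemma says that only $O(h^2)\sum_e\min\{x_e,1-x_e\}$ pairs of length at most $h$ are cut.

*Proof of Theorem 1, given Lemma 5.* Put $\tau=W^{\theta(p)}\ge1$ and $h=1/(48\tau)$. By (3) and (4), the factor is at most

$$\frac1h+576Wh(48h)^{1/p}=48\tau+12W\tau^{-1-1/p}=60\tau.$$

The per-vertex bound follows in the same way from the first inequality in (4), with $\tau=\sqrt W$. The scale $h$ enters only the analysis, so the partition depends on neither $W$ nor $p$. □

## 4 ROUNDING AFTER CONTRACTION

### 4.1 Crowded intervals

We use the following classical covering fact twice.

**Lemma 6.** *Let $M,\kappa>0$, and let $Y$ be a multiset of at most $M$ real numbers. Call $[r-t,r+t]$, with $t\ge0$, crowded if it contains more than $\kappa tM$ elements of $Y$.*

1. *Every finite union of crowded intervals has length less than $4/\kappa$.*
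2. *Some $r\in[0,4/\kappa]$ is the midpoint of no crowded interval. For rational data, such an $r$ can be found in polynomial time.*

*Proof.* Take a minimal subfamily with the same union. Among three intervals sharing a point, one lies in the union of the other two. Hence each point is covered at most twice. The half-lengths therefore satisfy $\kappa M\sum t<2M$, which proves the first claim.

A crowded interval stays crowded after a sufficiently small enlargement. If every point of $[0,4/\kappa]$ were a midpoint, compactness would give a finite cover by crowded intervals, contradicting the first claim.

For the algorithm, sort $Y$ as $y_1\le y_2\le\cdots$ and put $t_{ij}=(j-i+1)/(\kappa M)$ for $i\le j$. The midpoints of crowded intervals form exactly the union of the open intervals $(y_j-t_{ij},\,y_i+t_{ij})$. It suffices to test zero and their right endpoints. □

### 4.2 Why contraction is safe

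Let $U$ be the set of unassigned vertices, and write $\mathcal B_u(t)=\{v\in U:x_{uv}\le t\}$. Choose a center $o\in U$ maximizing $|\mathcal B_o(1/6)|$. Define its *core* and *annulus* by

$$K=\mathcal B_o(1/6),\qquad M=|K|,\qquad T=\{u\in U:5/16<x_{ou}<1/2\}.$$

For $u\in T$ and $y\in K$, the triangle inequality gives $7/48<x_{uy}<2/3$. In particular,

$$\min\{x_{uy},1-x_{uy}\}\ge1/8\qquad(u\in T,\ y\in K).\tag{5}$$

For $c\in U$, call $\mathcal B_c(t)$ *heavy* if $0\le t\le1/6$ and $|\mathcal B_c(t)|>72tM$. By the choice of $o$, every heavy ball has $t<1/72$. Call a pair *protected* if one endpoint lies in a heavy ball centered at the other. Give protected pairs length zero and all other pairs $e\subseteq U$ length $x_e$. Let $\delta$ be the resulting shortest-path pseudometric on $U$, so $\delta\le\boldsymbol x$.

**Lemma 7 (Long distances survive).** *If $u,v\in U$ and $x_{uv}\ge5/36$, then $\delta(u,v)>1/12$.*

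*Proof.* Put $\varphi(y)=x_{uy}$, and consider a simple path from $u$ to $v$. Associate with each step $yy'$ the closed interval between $\varphi(y)$ and $\varphi(y')$. Its length is at most $x_{yy'}$. Together, these intervals cover $[0,5/36]$.

Consider a protected step whose interval meets $[0,5/36]$, and let $\mathcal B_c(t)$ be a heavy ball protecting it. The step's interval lies in $I=[\varphi(c)-t,\varphi(c)+t]$. Every point of this ball has its $\varphi$-value in $I$, and

$$\max I\le5/36+2t<1/6.$$

Thus the ball lies in $\mathcal B_u(1/6)$, which has at most $M$ points. It follows that $I$ is crowded, with $\kappa=72$, for the multiset $\{\varphi(y):y\in\mathcal B_u(1/6)\}$.

By Lemma 6, protected steps cover a subset of $[0,5/36]$ of length less than $1/18$. The unprotected steps therefore have total length greater than $5/36-1/18=1/12$. □

### 4.3 Choosing the cluster

Define $f(v)=\min\{\delta(u,v):u\in\mathcal B_o(1/3)\}$. Apply Lemma 6 to the $|T|$ values of $f$ on $T$, with $\kappa=48$. It gives $r\in[0,1/12]$ such that

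$$\bigl|\{u\in T:|f(u)-r|\le t\}\bigr|\le48t\,|T|\qquad\text{for all }t\ge0.\tag{6}$$

If $T$ is empty, take $r=0$. The next cluster is $A=\{v\in U:f(v)\le r\}$.

**Algorithm 1** Universal rounding for every spread

**Require:** A rational pseudometric $\boldsymbol x\in[0,1]^{\mathcal E}$.

1. Set $U\leftarrow V$ and $C\leftarrow\varnothing$.
2. While $U\ne\varnothing$:
   - Compute $o$, $T$, the protected pairs, and $f$.
   - Choose $r\in[0,1/12]$ satisfying (6).
   - Add $A=\{v\in U:f(v)\le r\}$ to $C$, and remove it from $U$.
3. Return $C$.

Shrinking the radius of a heavy ball to its farthest point keeps it heavy. Thus only $O(n^2)$ balls need testing in each step. Each step removes its center, so the algorithm runs in polynomial time.

For $0<h\le1/48$, let $\partial(h)$ be the set of endpoints of pairs $uv$ with $u\in A$, $v\in U\setminus A$, and $x_{uv}\le h$.

**Lemma 8 (One step).** *We have $K\subseteq\mathcal B_o(1/3)\subseteq A\subseteq\mathcal B_o(17/36)$. For every $0<h\le1/48$,*

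$$\partial(h)\subseteq T,\qquad|\partial(h)|\le48h\,|T|,\qquad|\mathcal B_u(h)|\le72hM\quad(u\in\partial(h)).\tag{7}$$

*Proof.* The function $f$ vanishes on $\mathcal B_o(1/3)$, so this ball lies in $A$. Each $v\in A$ has $\delta(u,v)\le1/12$ for some $u$ in the ball. Lemma 7 then gives $x_{ov}<1/3+5/36=17/36$.

Now take $u\in A$ and $v\in U\setminus A$ with $x_{uv}\le h$. We have $x_{ov}>1/3$ and $x_{ou}<17/36$. Both distances from $o$ therefore lie strictly between $1/3-1/48=5/16$ and $17/36+1/48<1/2$. Hence $u,v\in T$.

Also $f(u)\le r<f(v)\le f(u)+h$. Both values are within $h$ of $r$, so (6) bounds $|\partial(h)|$.

Finally, $f(u)\ne f(v)$ shows that $uv$ is unprotected. Thus neither $\mathcal B_u(h)$ nor $\mathcal B_v(h)$ is heavy. □

*Proof of Lemma 5.* The diameter bound follows from Lemma 8. Index the objects of step $i$ by $i$. The cores are disjoint, since each lies in its own cluster. By (5),

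$$\sum_{i:\,u\in T_i}M_i\le8s(u)\qquad(u\in V).\tag{8}$$

Fix $h\le1/48$ and a vertex $u$ with $b_h(u)>0$. Let $i$ be the *first* step with $u\in\partial_i(h)$. Every pair counted by $b_h(u)$ is cut at step $i$ or later, so its other endpoint still belongs to $U_i$. Therefore (7) and (8) give

$$b_h(u)\le72hM_i\le576h\,s(u).$$

This proves the pointwise bound and the case $p=\infty$. For finite $p$, charge each vertex to that first step:

$$\begin{aligned}
\sum_ub_h(u)^p&\le(72h)^p\sum_iM_i^p\,|\partial_i(h)|\\
&\le48h\,(72h)^p\sum_u\ \sum_{i:\,u\in T_i}M_i^p\\
&\le48h\,(576h)^p\sum_us(u)^p.
\end{aligned}$$

The last line uses $\sum_iM_i^p\le(\sum_iM_i)^p$ and (8). □

## 5 OPTIMIZING OVER MANY LAYERS

### 5.1 A common fractional solution

*Proof of the upper bound in Theorem 2.* Write $D_{w(\lambda)}(\boldsymbol x)=g_0(\boldsymbol x)+g(\boldsymbol x)\cdot\lambda$, where $g_0$ and $g$ are affine. LP duality gives

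$$\max_{\lambda\in P}D_{w(\lambda)}(\boldsymbol x)=g_0(\boldsymbol x)+\min\{\beta\cdot\pi:\pi\ge0,\ H^{\mathsf T}\pi=g(\boldsymbol x)\}.$$

Minimizing jointly over $\pi$ and pseudometrics $\boldsymbol x\in[0,1]^{\mathcal E}$ is a linear program of polynomial size. Its value is at most the integer optimum. Apply Theorem 1 with $p=1$ to an optimal solution. □

For an explicit list of layers, fix rational or infinite $p,q\ge1$. The $\ell_q$ norm of the numbers $\|\boldsymbol d_{w_\ell}(\boldsymbol x)\|_p$ is convex in $\boldsymbol x$. Minimizing it approximately and rounding gives ratio $(60+\varepsilon)W^{\theta(p)}$. The case $p=1$ is the objective of Miyauchi et al. (2026).

Additive accuracy suffices here, by an observation of Anonymous (2026, Section 5.1). Choose the cheaper relation for each pair in each layer. Either these choices all describe one partition, which is then optimal, or every partition pays at least $1/2$ somewhere.

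### 5.2 Hardness

We use the following published result.

**Lemma 9 (Guruswami & Lee, 2018).** *Fix integers $Q,k\ge2$ and $\varepsilon>0$. Given a $Qk$-uniform hypergraph, it is NP-hard to distinguish between these cases:*

- *Yes: some $k$-coloring uses every color at least $Q-1$ times in every hyperedge.*
- *No: every set containing at least an $\varepsilon$ fraction of the vertices contains a hyperedge.*

The reduction gives each hypergraph vertex a copy of the segment from Proposition 3. The position of its cut encodes a color.

*Proof of the lower bound in Theorem 2.* Set $Q=k=\lfloor W^{1/3}\rfloor$ and $\varepsilon=1/(2k)$. Let the hypergraph have $N$ vertices. For each vertex $i$, create a path $(i,0),\dots,(i,k)$ with links numbered $1,\dots,k$.

The polytope has a variable $\lambda_{F,j}\ge0$ for each hyperedge $F$ and color $j$. Write $y_{i,j}=\sum_{F\ni i}\lambda_{F,j}$, and impose $\sum_jy_{i,j}\le1$ for every $i$. The weights are as follows.

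| Pair | $w^+$ | $w^-$ |
|---|---|---|
| Link $j$ of path $i$ | $1+(k^3-1)y_{i,j}$ | $0$ |
| The two ends of a path | $0$ | $k^3$ |
| Any other pair within a path | $1$ | $0$ |
| A pair from different paths | $0$ | $1$ |

Every layer has spread $k^3\le W$, and the construction has polynomial size.

*Yes case.* Let $\chi$ be the coloring. A hyperedge has $k^2$ vertices, and each color occurs in it at most $k^2-(k-1)^2<2k$ times. For every feasible $\lambda$,

$$\sum_iy_{i,\chi(i)}=\sum_{F,j}\lambda_{F,j}\,|F\cap\chi^{-1}(j)|\le\frac2k\sum_{F,j}\lambda_{F,j}|F|=\frac2k\sum_{i,j}y_{i,j}\le\frac{2N}k.$$

Split path $i$ into two clusters at link $\chi(i)$. This separates its ends and cuts at most $k^2$ of its pairs. Every layer therefore costs at most $Nk^2+k^3(2N/k)=3Nk^2$.

*No case.* Fix any partition. A path whose ends are joined pays at least $k^3$ in every layer. Color each other path by the index of one of its cut links.

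Within each color class $j$, choose a maximal family of disjoint hyperedges and set $\lambda_{F,j}=1$ on that family. Set all other variables to zero. This point is feasible. The uncovered vertices of a class contain no hyperedge, so there are fewer than $N/(2k)$ of them. Hence more than $N/2$ paths have joined ends or a cut link of weight $k^3$. This layer costs more than $Nk^3/2$.

A $(k/6)$-approximation returns cost at most $Nk^3/2$ in the Yes case. The worst-layer cost of its output can be computed by linear programming, so it distinguishes the two cases. □

## 6 CONCLUSION

When the probability constraint is relaxed to spread $W$, the optimal universal rounding factor has order $W^{1/3}$. For norms of the vertex costs, the exponent rises from $1/3$ to $1/2$ as $p$ grows. One partition attains all of these bounds from the distances alone.

The leading constant remains open. It can depend on the relaxation, as Appendix B shows at $W=1$.

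Our hardness result uses a polytope with exponentially many extreme layers. For an explicit list, Proposition 3 limits only analyses against the fractional optimum, and algorithms that inspect the layers may do better.

## REFERENCES

Anonymous. Universal 2.030-rounding for multilayer correlation clustering with probability weights. Submission to ICLR 2027, 2026.

Nikhil Bansal, Avrim Blum, and Shuchi Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

Nairen Cao, Vincent Cohen-Addad, Euiwoong Lee, Shi Li, Alantha Newman, and Lukas Vogl. Understanding the cluster LP for correlation clustering. arXiv:2404.17509v3, 2025.

Henri Cartan. Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications. *Annales scientifiques de l'École Normale Supérieure*, 45, 1928.

Moses Charikar and Ruiquan Gao. Improved approximations for ultrametric violation distance. In *SODA*, 2024.

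Moses Charikar, Neha Gupta, and Roy Schwartz. Local guarantees in graph cuts and clustering. In *IPCO*, 2017.

Chandra Chekuri and Sanjeev Khanna. On multidimensional packing problems. *SIAM Journal on Computing*, 33, 2004.

Chenglin Fan, Dahoon Lee, and Euiwoong Lee. Pseudometric-weighted correlation clustering via spectral preclustering. arXiv:2609.17403, 2026.

Venkatesan Guruswami and Euiwoong Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 38, 2018. Also ECCC TR14-043.

G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Mathematica*, 54, 1930.

Jafar Jafarov, Sanchit Kalhan, Konstantin Makarychev, and Yury Makarychev. Correlation clustering with asymmetric classification errors. In *ICML*, 2020.

Jafar Jafarov, Sanchit Kalhan, Konstantin Makarychev, and Yury Makarychev. Local correlation clustering with asymmetric classification errors. In *ICML*, 2021. arXiv:2108.05697.

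Sanchit Kalhan, Konstantin Makarychev, and Timothy Zhou. Correlation clustering with local objectives. In *NeurIPS*, 2019.

Atsushi Miyauchi, Florian Adriaens, Francesco Bonchi, and Nikolaj Tatti. Multilayer correlation clustering. In *AISTATS*, 2026. arXiv:2404.16676.

## A WEIGHTS COMPARABLE TO A PSEUDOMETRIC

Charikar & Gao (2024) and Fan et al. (2026) study a single instance whose pair weights satisfy the triangle inequality. Such weights can have unbounded spread. The output of Algorithm 1 nevertheless serves all of them at once.

**Proposition 10.** *Let $C$ be the output of Algorithm 1. For every $W\ge1$, every pseudometric $\mu$ on $V$, and every layer with $\mu_e\le w_e^++w_e^-\le W\mu_e$,*

$$D_w(C)\le60\sqrt W\,D_w(\boldsymbol x).$$

*The order $\sqrt W$ is optimal.*

*Proof.* Fix $h\le1/48$. If a pair $uv$ with $x_{uv}\le h$ is cut at step $i$, use

$$\mu_{uv}\le\frac1{M_i}\sum_{y\in K_i}(\mu_{uy}+\mu_{vy}).$$

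By (7), each endpoint lies in $T_i$ and belongs to at most $72hM_i$ such pairs at that step. The total $\mu$-weight of short cut pairs is therefore at most

$$72h\sum_i\sum_{u\in T_i}\sum_{y\in K_i}\mu_{uy}\le576h\,D_w(\boldsymbol x).$$

For the last inequality, each unordered pair occurs at most once, because $K_i$ is disjoint from $T_i$ and is removed at step $i$. By (5), that pair has fractional cost at least $\mu_{uy}/8$.

Joined pairs and long cut pairs are charged as in Lemma 4. The factor is at most $1/h+576Wh$, which equals $60\sqrt W$ at $h=1/(48\sqrt W)$.

For optimality, use the construction of Proposition 3 with $p=\infty$ and $k=\lfloor\sqrt W\rfloor\ge2$. Given a partition, choose a layer and a vertex $u$ that pays at least $W$. Set the weights of all pairs not containing $u$ to zero, and let $\mu$ be the cut pseudometric of $\{u\}$. The fractional cost is then at most $2W/k$. □

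## B AT UNIT SPREAD, THE COVER MATTERS

**Proposition 11.** *For every $\rho<17/8$, there is a metric $\boldsymbol x\in[0,1]^{\mathcal E}$ such that every partition $C$ has a layer of spread one with $D_w(C)>\rho D_w(\boldsymbol x)$.*

*Proof.* Independently for each pair, set $x_e=15/34$ with probability $4/5$ and $x_e=15/17$ otherwise. The two values differ by a factor of two, so every outcome is a metric.

Fix a partition $C$. Give weights $(1,0)$ to its cut pairs of length $15/34$, and $(0,1)$ to all other pairs. A cut pair has expected integer cost $4/5$ and expected fractional cost $32/85$. For a joined pair, these values are $1$ and $8/17$. Both ratios equal $17/8$.

Thus $D_w(C)-\rho D_w(\boldsymbol x)$ is a sum of $\binom n2$ independent bounded terms, each with mean at least $(17/8-\rho)\cdot32/85>0$. By Hoeffding's inequality, it is nonpositive with probability $e^{-\Omega(n^2)}$. There are at most $n^n$ partitions, so a union bound gives the required metric for large $n$. □
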